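# The Price of Fairness in Revenue Management When Customers Have Finite Memory

Claude

*Autonomous unpublished manuscript*

A firm sells $M$ units to customers of $I$ fare classes, at most one of whom arrives in each period. We call a policy $w$-fair if it never rejects a customer while stock remains and also serves a lower-fare customer within $w$ periods of her. We determine, up to absolute constants, the worst-case expected revenue lost by imposing this rule, measured in units of the top fare. Under arbitrarily correlated demands the loss is $\Theta(\min\{M,(I-2)w\})$. The upper bound comes from an online conversion that applies to every policy on every sample path. Under i.i.d. demands with a known distribution and $I\ge3$, the loss is $\Theta(\min\{\sqrt M,\sqrt{Iw},w^{2/3}\})$. In particular, it is $O(w^{2/3})$ for every fare distribution on $[0,1]$, whatever the horizon and the capacity. For uniform fares, $T$ periods and $T/2$ units, the optimal $w$-fair regret is $\Theta(\log T+\min\{w^{2/3},\sqrt T\})$.

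*Key words:* admission control; revenue management; fairness; regret; bid prices; worst-case bounds

## 1. Introduction

We study how much revenue a firm gives up by respecting fare priority among customers who arrive at about the same time. The firm has $M$ non-replenishable units and must accept or reject each request on arrival.

Zhang, Shi, Qin and Hua [17] introduced a fairness constraint for this problem. Rejecting a class closes all lower classes for the rest of the season, and accepting a class commits the firm to all higher ones. They showed that their regret-parity policy has at most twice the regret of the best policy obeying this constraint. They did not quantify the cost of the constraint itself.

Their motivation is that timeshare customers compare experiences in online forums. Such comparisons plausibly fade with time. A platinum member who is turned down will object if a gold member gets the room the same day, but may not if it happens six months later. Survey evidence in [12] also indicates that recent differences in treatment are felt to be more unfair. We therefore ask: *what does fairness cost if it is enforced only between customers at most $w$ periods apart?*

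The difficulty is that a commitment can last much longer than $w$ periods. One rejection forces the rejection of a lower fare, which starts a new window and can force a third rejection. Moreover, an unconstrained policy can violate the rule again and again throughout the season.

### 1.1. Main Results and Contributions

Fares are at most 1 throughout, and rejections caused by a stock-out are exempt from the rule.

First, we treat the general correlated demand model of [17]. A *ledger policy* converts any policy into a $w$-fair one and loses at most $(I-2)w$ on every sample path. It needs no demand information. A matching example shows that the worst-case price of fairness is $\min\{M,(I-2)w\}$ within a factor of 16 (Theorem 1).

Second, we treat i.i.d. demands with a known distribution. A *banded bid-price policy* is $w$-fair and comes within
$$O\big(\min\{\sqrt M,\ \sqrt{Iw},\ w^{2/3}\}\big)$$
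of the optimal unconstrained expected revenue (Theorem 2). The constant is absolute. We need no density, minimum class probability or non-degeneracy condition, and $I$ may be infinite. The bound is tight in the worst case for all $M$, all $w$ and all $I\ge3$ (Theorem 3). Thus additional classes raise the price until there are about $w^{1/3}$ of them, and do not change its order afterwards.

Finally, the exponent $2/3$ also appears for a fixed distribution. For uniform fares, large $T$ and $M=T/2$, the optimal $w$-fair regret is $\Theta(\log T+\min\{w^{2/3},\sqrt T\})$ (Theorem 4). Logarithmic regret survives exactly when $w=O((\log T)^{3/2})$. A memory of $T^{3/4}$ periods already costs as much, in order, as season-long fairness.

### 1.2. Relevant Literature

**Regret in single-resource allocation.** For i.i.d. demands, a fixed threshold loses $O(\sqrt M)$ by the classical argument of Gallego and van Ryzin [8]. Such a threshold is fair for every $w$. Adaptive policies achieve bounded regret for a fixed finite distribution (Arlotto and Gurvich [1], Vera and Banerjee [16]) and logarithmic regret for uniform fares (Lueker [15], Bray [6]). Larger regrets arise when there is little probability mass near the threshold [5, 18]. These works do not impose fairness. Our upper bounds compare directly with the optimal online policy, so they apply in all these regimes.

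**Fairness in sequential decisions.** The constraint of [17] is a dynamic form of the absence of justified envy [3], and resembles meritocratic fairness in bandits [13]. Jaillet, Podimata and Zhou [12] modify revenue management algorithms so that nearby customers of the *same* type are likely to be treated alike. Our constraint concerns *different* classes and must hold with probability one. Heidari and Krause [11] impose similar treatment of similar individuals over a sliding window, and Gupta and Kamble [9] impose a one-sided version over the entire past. Both study learning. Other fairness notions in online selection and allocation appear in [2, 7], and we take the term "price of fairness" from [4]. We know of no earlier bound on the cost of the priority constraint as a function of $w$.

**Other related work.** The ledger resembles lead and lag accounting in fair scheduling [14]. Lemma 4 uses the standard first-moment bound for monotone subsequences (see Hammersley [10]). Lemma 5 adapts the idea behind Doob's upcrossing inequality.

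### 1.3. Organization

The model is given in §2. We analyze correlated demands in §3 and i.i.d. demands in §4. The i.i.d. lower bounds follow in §5, and §6 concludes. Two technical proofs are in the Appendix.

## 2. Problem Formulation

There are $T$ periods, $M\ge1$ units and fares $1=r_1>\dots>r_I>0$. Let $X_t$ be the fare offered in period $t$, with $X_t=0$ if nobody arrives. As in [17], demands may be correlated with each other and with observed signals, but the firm's actions do not affect them. Policies are non-anticipatory and may randomize.

In an *i.i.d. instance*, the $X_t$ are independent with a common known distribution, and there are no signals. For these instances we also allow any distribution on $[0,1]$, indicated by $I=\infty$.

Let $W(\pi)$ be the revenue of a policy $\pi$. Its regret $\mathcal R(\pi)$ is the sum of the $M$ highest fares minus $W(\pi)$. Let $\pi^o$ be an optimal unconstrained policy. The letters $c,C$ denote positive absolute constants that may change from line to line.

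**DEFINITION 1.** Let $w\ge1$ be an integer. A policy is *$w$-fair* if, almost surely, there are no periods $s,t$ with $|s-t|\le w$ and $X_s>X_t$ such that customer $t$ is served and customer $s$ is rejected while stock is positive.

For $w\ge T-1$ this is the constraint of [17]. The *price of fairness* of an instance is
$$\inf_{\pi\ w\text{-fair}}\mathbb E[\mathcal R(\pi)]-\mathbb E[\mathcal R(\pi^o)].$$
Let $\mathrm{PoF}(M,I,w)$ be its supremum over instances with at most $M$ units, at most $I$ classes and any horizon. Define $\mathrm{PoF}_{\rm iid}(M,I,w)$ in the same way for i.i.d. instances.

**Example 1.** Let $M=1$ and $T=2$, with i.i.d. fares uniform on $\{1,\frac12,\frac14\}$. If the first fare is $\frac12$, then $\pi^o$ waits and earns $\frac7{12}$ in expectation. A fair policy that waits cannot serve the fare $\frac14$, so it earns at most $\frac12$ either way. Hence $\mathrm{PoF}_{\rm iid}(M,I,w)\ge\frac1{36}$ whenever $I\ge3$. □

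### 2.1. Plans and Wishes

It is convenient to make decisions without checking the stock. A *plan* is a non-anticipatory sequence $\alpha_t\in\{0,1\}$, where 1 means accept. Its *score* is
$$\Phi(\alpha)=\sum_t\alpha_tX_t-\Big(\sum_t\alpha_t-M\Big)^+.$$
A plan is $w$-fair if no pair with $|s-t|\le w$ has $X_s>X_t$, $\alpha_s=0$ and $\alpha_t=1$. We *execute* a plan by serving its accepted customers until the stock runs out. Executing a $w$-fair plan gives a $w$-fair policy whose revenue is at least $\Phi(\alpha)$.

A period $s\in[t-w,t-1]$ *forces a rejection* at $t$ if $\alpha_s=0$ and $X_s>X_t$. It *forces an acceptance* if $\alpha_s=1$ and $X_s<X_t$. If the earlier decisions are $w$-fair, period $t$ cannot be forced both ways, since the two forcing periods would violate fairness with each other.

Both of our policies form a *wish* in each period and follow it unless the opposite decision is forced. In that case we call the period *overruled*. Every plan built this way is $w$-fair.

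## 3. Correlated Demands: The Ledger Policy

### 3.1. Policy Description

Let $I\ge2$ and simulate an arbitrary policy $\pi$ on its own inventory. Set $a_t=1$ if $\pi$ serves customer $t$ or $X_t=1$, and $a_t=0$ otherwise. Then $\Phi(a)\ge W(\pi)$.

The ledger consists of two multisets of fares, the *credits* $\mathcal C$ and the *debts* $\mathcal D$, both initially empty. The wish in period $t$ is to accept if some credit is at most $X_t$, to reject if some debt is at least $X_t$, and to copy $a_t$ otherwise. After the decision $\alpha_t$, we update the ledger.

(a) If $\alpha_t=1$ and $a_t=0$, delete one credit that is at most $X_t$. If there is none, add the debt $X_t$.

(b) If $\alpha_t=0$ and $a_t=1$, delete one debt that is at least $X_t$. If there is none, add the credit $X_t$.

These updates keep every credit strictly above every debt, so the wish is well defined. No debt equals 1, and therefore Class-1 customers are always accepted.

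### 3.2. Performance Analysis

**LEMMA 1.** *At the end of the horizon, $\Phi(a)-\Phi(\alpha)\le\max\{|\mathcal C|,|\mathcal D|\}$.*

*Proof.* Each update preserves the relations
$$\sum_t(\alpha_t-a_t)=|\mathcal D|-|\mathcal C|,\qquad \sum_t(\alpha_t-a_t)X_t\ge\sum_{f\in\mathcal D}f-\sum_{f\in\mathcal C}f.$$
Thus the sum of accepted fares falls by at most $|\mathcal C|$, and the penalty term rises by at most $(|\mathcal D|-|\mathcal C|)^+$. **Q.E.D.**

Many periods may be overruled, but few ledger entries survive.

**LEMMA 2.** *At the end of the horizon, $|\mathcal C|\le(I-2)w$ and $|\mathcal D|\le(I-2)w$.*

*Proof.* Let $\beta_t$ be the highest fare rejected in $[t-w,t-1]$. Suppose that a credit $f=X_t$ is added in period $t$ and never deleted. The wish at $t$ was to accept, so $t$ was overruled and $f<\beta_t$. Since Class 1 is never rejected, $\beta_t\in\{r_2,\dots,r_{I-1}\}$.

We show by induction that every fare rejected in a period $s\ge t$ is strictly below $\beta_t$. This holds for $s=t$. A later rejection that follows the wish has fare below $f$, because the credit is still present. A later overruled rejection has fare below that of a rejection in $[t-w,s-1]$, which is at most $\beta_t$.

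Consequently, if another surviving credit is added at $t'\ge t+w$, then $\beta_{t'}<\beta_t$. Each residue class of periods modulo $w$ therefore contributes at most $I-2$ surviving credits.

For debts, let $\gamma_t$ be the lowest fare accepted in $[t-w,t-1]$. A surviving debt added at $t$ satisfies $\gamma_t<X_t\le r_2$, so $\gamma_t\in\{r_3,\dots,r_I\}$. The same induction shows that all fares accepted from period $t$ on exceed $\gamma_t$, and the same count applies. **Q.E.D.**

The resulting loss is of the right order.

**PROPOSITION 1.** *For $I\ge3$, $\mathrm{PoF}(M,I,w)\ge\frac1{16}\min\{M,(I-2)w\}$.*

*Proof.* Put $\ell=\min\{\lceil w/2\rceil,M\}$, $J=\min\{\lfloor(I-1)/2\rfloor,\lfloor M/\ell\rfloor\}$ and $m=J\ell$. Then $\frac14\min\{M,(I-2)w\}\le m\le M$.

The instance has $m$ units. Its first $2m$ periods form $2J$ blocks of length $\ell$. Every period of block $j$ brings a customer of class $j+1$, and all these fares lie in $[\frac12,\frac12+\varepsilon]$. A fair coin is revealed after period $m$. On heads, $m$ Class-1 customers follow the last block. On tails, nobody does.

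By waiting for the coin, an unconstrained policy earns at least $3m/4$ in expectation. Suppose a fair policy sells $y$ units before seeing the coin. If $y<m$, it has rejected a customer. Any two periods in adjacent blocks are at most $w$ apart, so it must reject all later blocks. For every $y\le m$, its expected revenue is thus at most $y(\frac12+\varepsilon)+\frac12(m-y)\le(\frac12+\varepsilon)m$. Let $\varepsilon\to0$. **Q.E.D.**

Lemmas 1 and 2, Proposition 1 and the trivial bound $M$ give our first result.

**THEOREM 1.** *Let $I\ge2$. For every policy $\pi$, the ledger policy is $w$-fair and earns at least $W(\pi)-(I-2)w$ on every sample path. Moreover,*
$$\tfrac1{16}\min\{M,(I-2)w\}\le\mathrm{PoF}(M,I,w)\le\min\{M,(I-2)w\}.$$

## 4. I.I.D. Demands: The Banded Bid-Price Policy

Write $X_t=v(U_t)$, where $v$ is nonincreasing and the *ranks* $U_t$ are independent and uniform on $(0,1)$. The firm can generate $U_t$ from $X_t$ by randomizing within ties.

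An informal calculation suggests the exponent. The ranks in a window are about $1/w$ apart, and a fair threshold needs about $w$ periods to get past each of them. It can therefore move at speed about $w^{-2}$. With $\tau$ periods left, correcting an inventory fluctuation of size $\sqrt\tau$ requires a move of $\tau^{-1/2}$. This is possible only while $\tau\gtrsim w^{4/3}$, which leaves a final fluctuation of order $w^{2/3}$.

### 4.1. Dynamic Programming Formulation

Let $V_\tau(x)$ be the best expected score with $\tau$ periods and $x\in\mathbb Z$ units left. Then
$$V_0(x)=\min\{x,0\},\qquad V_\tau(x)=\mathbb E\max\{X+V_{\tau-1}(x-1),\,V_{\tau-1}(x)\},$$
and $V_T(M)\ge\mathbb E[W(\pi^o)]$. The differences $\Delta_\tau(x)=V_\tau(x)-V_\tau(x-1)$ lie in $[0,1]$, are nonincreasing in $x$, and satisfy
$$\Delta_\tau(x)=\mathbb E\,\mathrm{med}\{\Delta_{\tau-1}(x),\,X,\,\Delta_{\tau-1}(x-1)\},\tag{1}$$
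where med denotes the median of three numbers. These facts follow together by induction. The next result is proved in the Appendix.

**PROPOSITION 2.** *For all $\tau\ge0$, $x\in\mathbb Z$ and $u\in(0,1)$:*

*(a) $v(u)-\mathbb P(\mathrm{Bin}(\tau,u)<x)\le\Delta_\tau(x)\le v(u)+\mathbb P(\mathrm{Bin}(\tau,u)\ge x)$.*

*(b) Accepting exactly the ranks at most $u$ gives expected score at least $V_\tau(x)-\mathbb E|\mathrm{Bin}(\tau,u)-x|$.*

### 4.2. Policy Description

Let $N=\min\{Iw,w^{4/3}\}$ and fix a large absolute constant $k_0$. The policy runs a number of *stages* and then closes with a fixed threshold.

A state $(\tau,x)$ is *large* if $n=\min\{x,\tau-x\}$ is at least $k_0^{12}N$. If $M\ge T$, the policy accepts everyone. If $M<T$ and $(T,M)$ is not large, it accepts exactly the ranks at most $M/T$. Otherwise it starts a stage.

**Parameters.** For a stage that starts in state $(\tau,x)$, set
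$$k=(n/N)^{1/12},\quad h=k\sqrt n,\quad z=x/\tau,\quad \mu=h/\tau,$$
$$B=\lfloor\tau/16\rfloor,\quad m=\lceil k^2N/w\rceil,\quad L=mw.$$
Since $\tau\ge2n$, $N\ge w$ and $k\ge k_0$, we have
$$h=k^7\sqrt N\le\frac n{100},\qquad \mu\le\frac1{2k^5\sqrt N},\qquad L\le2k^2N\le\frac B2.\tag{2}$$
The stage lasts $B$ periods, which we renumber $1,\dots,B$. Its *band* is $Q=[z-\mu,z+\mu]$ and its *wide band* is $\bar Q=[z-3\mu,z+3\mu]\subset(0,1)$.

**Wishes.** Consider the dynamic program over these $B$ periods in which ranks below $Q$ must be accepted and ranks above $Q$ must be rejected. It ignores fairness. Let $G_t(y)$ be its value with $y$ units before period $t$, where $G_{B+1}=V_{\tau-B}$. Put $D_t(y)=G_t(y)-G_t(y-1)$.

As in (1), $D_t(y)$ is the expectation of a quantity that equals $D_{t+1}(y-1)$ below $Q$, equals $D_{t+1}(y)$ above $Q$, and is the median of these two and $X$ on $Q$. Hence $D_t$ is nonincreasing, takes values in $[0,1]$, and satisfies
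$$D_t(y)=D_{t+1}(y)+\bar q\,[D_{t+1}(y-1)-D_{t+1}(y)]\quad\text{for some }\bar q=\bar q(t,y)\in Q.\tag{3}$$

Let $y_t=x-\sum_{s<t}\alpha_s$, and define the bid price $b_t=D_{t+1}(y_t)$. The wish is the optimal action of this program. It is to accept below $Q$, to reject above $Q$, and on $Q$ to accept if and only if $X_t\ge b_t$.

**End of a stage.** A *long chain* is a sequence of $m$ periods of the stage, in increasing order and with gaps at most $w$, whose ranks lie in $\bar Q$ and whose fares are strictly monotone. Let $(\tau',x')=(\tau-B,y_{B+1})$. The stage *succeeds* if it has no long chain and $|x'-z\tau'|\le h/2$.

If the stage succeeds and $(\tau',x')$ is large, a new stage begins. Otherwise the policy closes. Let $\beta$ be the highest rejected fare and $\gamma$ the lowest accepted fare in the last $w$ periods, with $\beta=0$ or $\gamma=1$ if there is none. From then on, the policy accepts exactly the ranks at most
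$$q=\mathrm{med}\{\mathbb P(X>\gamma),\ z,\ \mathbb P(X\ge\beta)\}.\tag{4}$$
Since $\beta\le\gamma$, almost surely this rule accepts only fares at least $\beta$ and rejects only fares at most $\gamma$. The whole plan is therefore $w$-fair.

### 4.3. Performance Analysis

We analyze one stage, conditionally on the history before it. We assume that the preceding $w$ periods satisfy
$$\text{accepted ranks are at most }z+3\mu,\quad\text{rejected ranks are at least }z-3\mu.\tag{5}$$
This is vacuous for the first stage, and Lemma 7 verifies it for later ones.

Both wished and forced decisions preserve (5), so it holds throughout the stage. Three consequences will be used. Overruled periods have ranks in $\bar Q$. The conditional acceptance probability $q_t$ of period $t$ lies in $\bar Q$. The closing threshold (4) also lies in $\bar Q$.

We first show that restricting the wishes to the band costs little. The proof is in the Appendix.

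**LEMMA 3.** $G_1(x)\ge V_\tau(x)-Che^{-ck^2}$.

Next, an overruled period can be traced to a recent crossing of its fare by the bid price.

**LEMMA 4.** *A long chain exists with probability at most $Ce^{-ck^2}$. If there is none and a period $t>L$ is overruled, then $U_t\in Q$, and some $s\in[t-L,t-1]$ with $U_s\in Q$ satisfies*
$$b_t\le X_t<b_s\ \text{ if }\alpha_t=0,\qquad b_s<X_t<b_t\ \text{ if }\alpha_t=1.$$

*Proof.* If $N=Iw$, then $m>I+1$ and no long chain exists. Otherwise $m\ge k^2w^{1/3}$, $\mu w\le w^{1/3}$ and $h=k^7w^{2/3}$. The expected number of long chains is then at most
$$Bw^{m-1}\frac{2(6\mu)^m}{m!}\le h\Big(\frac{6e\mu w}{m-1}\Big)^{m-1}\le he^{-(m-1)}\le Ce^{-k^2/2}.$$

Now let $t>L$ be an overruled rejection, so that $U_t\le z+\mu$. Move from $t$ to a period that forces it, and repeat as long as the current period is overruled. The visited periods are rejections with strictly increasing fares. By (5), their ranks lie in $\bar Q$. The first $m-1$ moves cannot leave the stage. Since there is no long chain, the procedure stops at some $s\in[t-L,t-1]$.

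The wish at $s$ was to reject, so $z-\mu\le U_s<U_t\le z+\mu$. Both ranks lie in $Q$, and the two wishes give $b_t\le X_t<X_s<b_s$. The case of an overruled acceptance is symmetric. **Q.E.D.**

The key estimate bounds the total overshoot of the bid price after it crosses any fixed level. It requires no regularity of $v$.

**LEMMA 5.** *Fix $\lambda\in[0,1]$, and let $\varphi(p)$ be $(p-\lambda)^+$ or $(\lambda-p)^+$. For $t>L$, let $\mathcal A_t$ be the event that some $s\in[t-L,t-1]$ has $U_s\in Q$ and $\varphi(b_s)=0$. Then*
$$\sum_{t=L+1}^B\mathbb E[\varphi(b_t);\mathcal A_t]\le Ck^2L.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the history before period $t$. Put $\iota=0$ if $z\le\frac12$, and $\iota=1$ otherwise. Define
$$P_t=D_t(y_t+\iota),\qquad \kappa_t=D_{t+1}(y_t+\iota-1)-D_{t+1}(y_t+\iota)\ge0.$$
These quantities and $b_t$ are known before period $t$. By (3), $P_{t+1}-P_t=\kappa_t(\alpha_t-\bar q_t)$, where $\bar q_t\in Q$ is also known before period $t$. Since $q_t\in\bar Q$, (2) gives $q_t(1-q_t)\ge n/(4\tau)$. Therefore
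$$|\mathbb E_t[P_{t+1}-P_t]|\le4\mu\kappa_t,\qquad \mathbb E_t[(P_{t+1}-P_t)^2]\ge\frac{n}{4\tau}\kappa_t^2.\tag{6}$$

We first bound $\Gamma=\mu\sum_{t=1}^B\mathbb E\kappa_t$. Summing the increments of $P_t^2\in[0,1]$ and using (6) gives
$$\frac n{4\tau}\sum_t\mathbb E\kappa_t^2\le1+8\Gamma.$$
By the Cauchy–Schwarz inequality and $\mu^2=k^2n/\tau^2$,
$$\Gamma^2\le\mu^2B\sum_t\mathbb E\kappa_t^2\le\frac{k^2}4(1+8\Gamma).$$
Hence $\Gamma\le3k^2$.

The function $\varphi$ is convex and 1-Lipschitz. By (6),
$$S_t=\varphi(P_t)+4\mu\sum_{s<t}\kappa_s$$
is a submartingale, and $\mathbb E[S_{B+1}-S_1]\le1+4\Gamma$.

We always have $|P_{t+1}-b_t|\le\kappa_t$. Moreover, $P_{t+1}=b_t$ when $\alpha_t=\iota$, which has conditional probability at least $\frac14$. Thus $\varphi(b_t)\le4\mathbb E_t\varphi(P_{t+1})$.

Fix $t>L$. On $\mathcal A_t$, let $\sigma$ be the first period that witnesses the event. Apply optional stopping at the time that equals $\sigma+1$ on $\mathcal A_t$ and $t+1$ otherwise. This yields
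$$\tfrac14\mathbb E[\varphi(b_t);\mathcal A_t]\le\mathbb E[\varphi(P_{t+1});\mathcal A_t]\le\mathbb E[\varphi(P_{\sigma+1});\mathcal A_t]+\mathbb E[S_{t+1}-S_{t-L}].$$
Since $\varphi(P_{\sigma+1})\le\kappa_\sigma$ and $U_\sigma\in Q$, the first term on the right is at most
$$\sum_{s=t-L}^{t-1}\mathbb E[\kappa_s;U_s\in Q]=2\mu\sum_{s=t-L}^{t-1}\mathbb E\kappa_s.$$
Summed over $t$, the two terms total at most $2L\Gamma+(L+1)(1+4\Gamma)\le Ck^2L$. **Q.E.D.**

We can now bound the loss in one stage.

**LEMMA 6.** $\mathbb E\big[\sum_{t=1}^B\alpha_tX_t+V_{\tau'}(x')\big]\ge V_\tau(x)-C\sqrt N/k$.

*Proof.* Telescoping the Bellman equation for $G$ shows that the left side is at least
$$G_1(x)-\mathbb E\sum_{t\text{ overruled}}|X_t-b_t|.$$
Each summand is at most 1 and requires $U_t\in\bar Q$. The first $L$ periods therefore contribute at most $6\mu L$. The number of ranks in $\bar Q$ has second moment at most $Ch^2$. By Lemma 4 and the Cauchy–Schwarz inequality, paths with a long chain contribute at most $Che^{-ck^2}$.

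By Lemma 4, each remaining summand has $U_t\in Q$ and equals $\varphi(b_t)\mathbb 1(\mathcal A_t)$ for $\lambda=v(U_t)$ and one of the two choices of $\varphi$. The rank $U_t$ is independent of the past. Integrating Lemma 5 over $Q$ bounds this contribution by $C\mu k^2L$.

By (2), $\mu k^2L\le\sqrt N/k$ and $he^{-ck^2}\le C\sqrt N/k$. Lemma 3 completes the proof. **Q.E.D.**

It remains to join the stages. Primes denote the parameters of the state $(\tau',x')$.

**LEMMA 7.** *A stage fails with probability at most $Ce^{-ck^2}$, and $\mathbb E[(x'-z\tau')^2]\le Ch^2$. On success, $0.9n\le n'\le0.95n$, and (5) holds for the next stage if there is one.*

*Proof.* The quantity $x'-z\tau'$ equals $zB$ minus the number of acceptances. By (5), this number lies between two binomial counts with parameters $(B,z\pm3\mu)$. Their means are within $3h/16$ of $zB$, and their variances are at most $n$. This gives the second-moment bound. Bernstein's inequality and Lemma 4 give the failure bound.

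On success, $n'$ is within $h/2$ of $n\tau'/\tau$, so (2) gives the range for $n'$. Consequently $\mu'\ge0.9\mu$. Since also $|z'-z|\le8\mu/15$, we have $Q\subset\bar Q'$. By Lemma 4, after period $L$ all accepted ranks are at most $z+\mu$ and all rejected ranks are at least $z-\mu$. These periods include the last $w$ of the stage. **Q.E.D.**

**THEOREM 2.** *For every i.i.d. instance with fares in $[0,1]$ and every $w\ge1$, the banded bid-price policy $\tilde\pi$ is $w$-fair and*
$$\mathbb E[\mathcal R(\tilde\pi)]\le\mathbb E[\mathcal R(\pi^o)]+C\min\{\sqrt M,\ \sqrt{Iw},\ w^{2/3}\}.$$

*Proof.* The case $M\ge T$ is trivial. Otherwise we bound the gap between $V_T(M)$ and the expected score. If no stage is run, Proposition 2(b) bounds it by $\sqrt n\le C\sqrt{\min\{M,N\}}$.

If a stage is run, then $M\ge N$. The gap is the expected sum of the stage losses and the closing loss. The closing threshold lies in $\bar Q$, so Proposition 2(b) bounds the closing loss after a stage by $|x'-z\tau'|+5h$.

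By Lemma 7 and the Cauchy–Schwarz inequality, closing after a failure adds at most $Che^{-ck^2}\le C\sqrt N/k$ to the expected loss of that stage. Closing after a success happens at most once and requires $k\le2k_0$, so it costs at most $C\sqrt N$. With Lemma 6, the gap is at most
$$C\sqrt N\Big(1+\mathbb E\sum_{\text{stages}}\frac1k\Big).$$
On every path, $k$ decreases geometrically from stage to stage and stays at least $k_0$. The sum is therefore bounded by an absolute constant. **Q.E.D.**

## 5. Lower Bounds for I.I.D. Demands

### 5.1. The Worst Case

In the following construction, a sequence of rare classes carries an early rejection through the rest of the season.

**THEOREM 3.** *For all $M\ge1$, $w\ge1$ and $3\le I\le\infty$,*
$$c\min\{\sqrt M,\sqrt{Iw},w^{2/3}\}\le\mathrm{PoF}_{\rm iid}(M,I,w)\le C\min\{\sqrt M,\sqrt{Iw},w^{2/3}\}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, Example 1 allows us to assume that $\ell=\min\{\lceil w/2\rceil,M\}$ exceeds any fixed constant.

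*The instance.* Let $A\ge2$ be an absolute integer constant, chosen below. Let $J$ be the largest even integer not exceeding
$$\min\{2+(I-3)/A,\ (\ell/A^2)^{1/3},\ 2M/\ell\}.$$
Then $J\ge2$. Take $T=J\ell$ periods, divided into $J$ blocks of length $\ell$, and $T/2\le M$ units. Note that $T\ge c\min\{M,Iw,w^{4/3}\}$. In decreasing order of fare, the classes are:

- Class 1, with probability $\frac12$;
- Class 2, with probability $T^{-1/2}$;
- $A(J-2)$ *link classes*, each with probability $1/\ell$;
- a bottom class, with all the remaining probability.

The link classes have total probability at most $T^{-1/2}$. All fares other than $r_1$ lie in $[\frac12,\frac12+\varepsilon]$.

*The comparison.* Let $Y$ be the number of Class-1 arrivals. Consider the unconstrained policy that serves Class 1 whenever possible, and serves the others only when the stock is at least the number of periods left. It sells every unit, and $\min\{Y,T/2\}$ of them go to Class 1.

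For a fair policy, let $H$ be the number of unsold units plus the amount by which its Class-1 sales fall short of $\min\{Y,T/2\}$. It earns at least $H/2-\varepsilon T$ less than the unconstrained policy. Since $\varepsilon$ is arbitrary, it suffices to show that $H\ge\sqrt T/4$ with constant probability.

*The events.* With probability at least $\frac12$, the first half of the horizon has $T/4\pm2\sqrt T$ Class-1 arrivals and at least $\sqrt T/4$ Class-2 arrivals. Call this event $\mathcal G$. By the central limit theorem, each of the following events has probability at least an absolute constant $c_0>0$, independent of $A$:

- $\mathcal H_+$: the second half has at least $T/4+2\sqrt T$ Class-1 arrivals;
- $\mathcal H_-$: the second half has at most $T/4-3\sqrt T$ arrivals outside the bottom class.

Let $\mathcal L$ be the event that one can choose a link customer in each of the blocks $2,\dots,J-1$, with strictly decreasing fares. It is automatic if $J=2$. Otherwise, scan the link classes in decreasing order of fare, moving to the next block whenever the scanned class occurs in the current one. A block uses more than $i$ classes with conditional probability at most $(1-i/\ell)^\ell\le e^{-i}$. It thus uses fewer than two classes in expectation. The scan fails only by using all $A(J-2)$ classes, so $\mathbb P(\mathcal L^c)\le2/A$. Choose $A\ge8/c_0$.

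*The two cases.* Suppose $\mathcal G$ holds. If the policy makes at least $\sqrt T/4$ sales outside Class 1 in the first half, then $\mathcal H_+$ implies $Y\ge T/2$, and hence $H\ge\sqrt T/4$.

Otherwise it rejects a Class-2 customer in the first half, when stock is necessarily positive. On $\mathcal L$, this rejection passes from block to block through the link customers. No bottom-class customer is then served in the second half. On $\mathcal H_-$, total sales are at most
$$(T/4+2\sqrt T)+\sqrt T/4+(T/4-3\sqrt T),$$
so $H\ge3\sqrt T/4$.

The first half determines which case applies, and $\mathcal H_\pm$ are independent of it. Hence $\mathbb P(H\ge\sqrt T/4)\ge c_0/2-2/A\ge c_0/4$. **Q.E.D.**

### 5.2. Uniform Fares

The instances above depend on $w$ and have nearly equal fares. Neither feature is needed for the exponent $2/3$.

We use the following case of Bray [6, Propositions 1 and 2]. For i.i.d. uniform fares on $[0,1]$, $M=T/2$ and all sufficiently large even $T$,
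$$c\log T\le\mathbb E[\mathcal R(\pi^o)]\le C\log T.\tag{7}$$

**THEOREM 4.** *For i.i.d. uniform fares on $[0,1]$, $M=T/2$, all sufficiently large even $T$ and all $w\ge1$, the optimal expected regret of a $w$-fair policy is*
$$\Theta\big(\log T+\min\{w^{2/3},\sqrt T\}\big).$$

*Proof.* Theorem 2 and (7) give the upper bound. Decreasing $w$ relaxes the constraint. In view of (7), it therefore suffices to prove a lower bound of $cw^{2/3}$ when $w$ is large and $w\le T^{3/4}$.

Fix a $w$-fair policy. Extend it to a $w$-fair plan by using, after any stock-out, a fixed cutoff that separates the accepted and rejected fares of the preceding $w$ periods. For small constants $\eta$ and $\delta$, chosen in that order, put
$$\ell=\lfloor w/2\rfloor,\quad J=\lfloor\delta w^{1/3}\rfloor,\quad \tau=J\ell,\quad d=\lceil\eta\sqrt\tau\rceil.$$
Split the last $(J+1)\ell$ periods into blocks $0,\dots,J$ of length $\ell$.

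*The plan is almost a fixed cutoff.* Let $\beta_0$ be the highest fare rejected and $\gamma_0$ the lowest fare accepted in block 0. For $j\ge1$, let $\beta_j$ be the highest fare in block $j$ below $\beta_{j-1}$, and let $\gamma_j$ be the lowest above $\gamma_{j-1}$. Missing values are 0 and 1, respectively. By induction, in block $j$ the plan rejects all fares below $\beta_{j-1}$ and accepts all fares above $\gamma_{j-1}$.

The gap $\gamma_0-\beta_0$ is at most the largest spacing of $\ell$ uniform points, whose mean is at most $C(\log\ell)/\ell$. Each later block widens the gap by at most $2/\ell$ in expectation. Let $Z$ count the decisions in the last $\tau$ periods that differ from the fixed cutoff $\beta_0$. For large $w$,
$$\mathbb EZ\le CJ\log\ell+J^2\le2J^2\le4\delta^{3/2}\sqrt\tau.$$
Thus $\mathbb P(Z\le d)\ge0.9$ if $\delta$ is small relative to $\eta$.

*A fixed cutoff misses the stock level.* Condition on the history through block 0, and let $x$ be the remaining stock. If $\beta_0\in[\frac18,\frac78]$, the number of later fares above $\beta_0$ is binomial with variance at least $7\tau/64$. For small $\eta$, it differs from $x$ by more than $2d$ with probability at least $0.9$. For other values of $\beta_0$, we use that the last $\tau$ periods contain at least $3d$ fares in each of $[\frac18,\frac14]$ and $[\frac34,\frac78]$, with probability tending to 1.

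Combining these facts with $Z\le d$, with probability at least $0.7$ one of the following occurs:

(i) at least $d$ units are unsold;

(ii) at least $d$ fares of at least $\frac34$ are rejected;

(iii) at least $d$ fares of at most $\frac14$ are served;

(iv) the plan makes at least $d$ acceptances after a stock-out.

In case (iv), nobody is served in the last $d$ periods. With probability tending to 1, those periods contain at least $d/8$ fares above $\frac34$, and the $M$th highest fare $p$ of the horizon lies in $[\frac38,\frac58]$. Finally, on every path,
$$\mathcal R(\pi)=\sum_{t\text{ not served}}(X_t-p)^++\sum_{t\text{ served}}(p-X_t)^++p\cdot(\text{unsold units}).$$
Hence the regret is at least $d/64\ge cw^{2/3}$ with probability at least $\frac12$. **Q.E.D.**

## 6. Conclusion

We have determined the worst-case price of the fairness constraint of [17] when it is enforced over a sliding window. For a fixed window it stays bounded as the season and the capacity grow, provided that demands are i.i.d. or the number of classes is fixed.

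Two questions remain open. (a) For independent but non-identical demands, Theorems 1 and 3 give upper and lower bounds that do not match. (b) In a network of resources, priority is naturally a partial order, and it is unclear whether a horizon-independent bound survives.

## Appendix: Omitted Technical Proofs

*Proof of Proposition 2.* (a) For $\tau=0$, use $\Delta_0(x)=\mathbb 1(x\le0)$. For the induction step, consider the median in (1). If $U\le u$, it lies between $\min\{v(u),\Delta_{\tau-1}(x-1)\}$ and $\Delta_{\tau-1}(x-1)$. If $U>u$, it lies between $\Delta_{\tau-1}(x)$ and $\max\{v(u),\Delta_{\tau-1}(x)\}$. Apply the induction hypothesis at $x-1$ and at $x$, respectively, and average with weights $u$ and $1-u$.

(b) Let $p=v(u)$, and let $S\sim\mathrm{Bin}(\tau,u)$ be the number of acceptances. Since $\min\{y,0\}\le py$ for all $y$, we have $V_\tau(x)\le px+\tau\mathbb E(X-p)^+$. The threshold rule has expected score $\tau\mathbb E(X-p)^++p\,\mathbb ES-\mathbb E(S-x)^+$. The difference is at most
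$$\mathbb E[p(x-S)+(S-x)^+]\le\mathbb E|S-x|.$$
**Q.E.D.**

*Proof of Lemma 3.* Consider the plan that obeys the band restriction and, on $Q$, accepts if and only if $X_t\ge\Delta_{\tau-t}(y_t)$. Here $y_t$ is this plan's own inventory. Its value is at most $G_1(x)$. Relative to the Bellman equation for $V$, it loses only when the rank $u$ lies outside $Q$. For such a rank put $\xi=\tau|u-z|\ge h$.

Suppose $u<z-\mu$. The loss is $(\Delta_{\tau-t}(y_t)-v(u))^+$, and $x-y_t$ is at most the number of earlier ranks in the stage that do not exceed $z+\mu$. By Proposition 2(a), the expected loss given $U_t=u$ is at most
$$\mathbb P\big(\mathrm{Bin}(\tau-t,u)+\mathrm{Bin}(t-1,z+\mu)\ge x\big),$$
where the two binomials are independent. Since $t\le\tau/16$, their sum has mean at most $x-7\xi/8$.

For $u>z+\mu$, the corresponding bound is
$$\mathbb P\big(\mathrm{Bin}(\tau-t,u)+\mathrm{Bin}(t-1,z-\mu)\le x-1\big),$$
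and the sum has mean at least $x-1+7\xi/8$.

In both cases the variance is at most $n+\xi$. Since $\xi\ge h$, $h\le n$ and $h^2=k^2n$, Bernstein's inequality bounds the probability by
$$\exp\Big(-\frac{c\,\xi^2}{n+\xi}\Big)\le\exp\Big(-\frac{c\,k^2\xi}{2h}\Big).$$
Integrating over $u$ gives an expected loss of at most $C\mu e^{-ck^2}$ per period. The result follows from $B\mu\le h$. **Q.E.D.**
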